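# The complexity of finding several KKT points on a compact feasible manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally convergent method for equality constrained optimization delivers one KKT point, while the Morse inequalities often guarantee many. We study how many can be reached by descent, modelled by the class PLS, and by path following, modelled by PPAD. The constraints are fixed rational polynomials whose Jacobian has full rank on a compact connected feasible set of dimension $d\ge4$ and Euler characteristic $\chi$. The input is a $C^3$ objective and a tolerance written in binary. Let $k\ge2$ be at most the least number of critical points of a Morse function on the feasible set. Finding $k$ separated approximate KKT points is in PLS if $k=2$, and is PPAD-hard otherwise. It is in PPAD if $k\le|\chi|$, and is PLS-hard otherwise. It can be solved in polynomial time with oracles for both classes if $k\le2+|\chi-1-(-1)^d|$, and is PPA-hard otherwise.

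**Mathematical subject classification:** 90C30, 90C60, 68Q17, 58E05.

**Key words:** equality constrained optimization, globalization, Morse inequalities, total search problems.

## 1 Introduction

This paper is concerned with the problem

$$\begin{cases}\min & f(x)\\ \text{s.t.} & c(x)=0,\end{cases}\tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ is a fixed polynomial map with rational coefficients and $f$ is the input. Throughout, the feasible set $M$ is nonempty, compact and connected, the Jacobian $A(x)$ of $c$ has rank $m$ on $M$, and $d=n-m\ge4$. The KKT points are then the critical points of $f$ on the manifold $M$. We write $\chi$ for the Euler characteristic of $M$ and $\mu$ for the least number of critical points of a Morse function on $M$. By the Morse inequalities, $\mu$ is at least the sum of the Betti numbers over any field [15].

Most convergence proofs for (1.1) rest on one of two principles. The first is descent. Its classical instrument is a penalty function, which Fletcher and Leyffer [7] replaced by a filter, Gould and Toint [9] by a funnel, and Zhu and Pu [22] by a finite list of infeasibility levels, the $h$-set. The last method still descends, since each successful iteration lowers either the $h$-set or the objective. The second principle is path following, justified by a degree argument, as in Eaves and Scarf [4] and Watson [19]. The classes PLS [13] and PPAD [18] formalize these principles, for arbitrary states of polynomial size and arbitrary polynomial-time moves.

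When their method meets an infeasible stationary point, Zhu and Pu suggest a restart. Restarts and deflation [5] are also the usual remedies when the KKT point obtained is not the one wanted. This raises the question whether some other globalization mechanism could guarantee the further KKT points that are known to exist.

Earlier work treats a single point. Fearnley, Goldberg, Hollender and Savani [6] proved that finding a KKT point on a box is complete for PLS $\cap$ PPAD. Hollender and Zampetakis [12] proved PLS-completeness without constraints, using periodic functions. Kontogiannis, Panageas and Pollatos [14] proved it for second-order points on a box. PPAD-completeness is known when only the gradient is supplied [21], and for general vector fields on even-dimensional spheres [8]. In the present paper objective values are always available.

Our main result locates three thresholds. Put

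$$\kappa\triangleq2+|\chi-1-(-1)^d|.\tag{1.2}$$

Descent reaches two separated approximate KKT points, path following reaches $|\chi|$, and the two together reach $\kappa$. For $2\le k\le\mu$, asking for $k$ points beyond these thresholds is hard for PPAD, PLS and PPA, respectively. Here PPA is the class of undirected parity arguments [18]. The hardness results concern exponentially small tolerances, as in [6, 12].

The lower bounds come from objectives in which all but a few critical points encode solutions of a given search problem. The idea of hiding extrema inside a PLS instance is due to [6, 12], and Lemma 4 is a version of their construction. The main new ingredient is Lemma 5, which hides saddle points by twisting two valleys around each other. Lemma 7 borrows from convex integration [10] and from Wilson's plugs [20].

Section 2 defines the search problem and gives an algorithm. Section 3 proves the upper and lower bounds. Examples appear in Section 4 and conclusions in Section 5.

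## 2 The algorithm

**2.1 The search problem.** Fix a compact neighborhood $U$ of $M$, made of cubes of a dyadic grid, on which $A$ has rank $m$. Let $h=\frac12\|c\|^2$, and let $P(x)$ be the orthogonal projector onto the null space of $A(x)$. Choose a rational $\tau>0$ with $4\tau\le\|A^Tc\|$ on $\partial U$, and set

$$X(x)\triangleq A(x)^Tc(x)+\tau P(x)\nabla f(x).\tag{2.1}$$

The normal and tangential terms in (2.1) are orthogonal. Hence, on $U$,

$$\operatorname{dist}(x,M)+\|c(x)\|+\|P(x)\nabla f(x)\|=O(\|X(x)\|).\tag{2.2}$$

Implied constants, and the small constant $\delta_0$ below, never depend on the input.

**Definition 1.** *An instance of $\mathrm{KKT}_k$ consists of a rational $\delta\in(0,\delta_0]$ and a polynomial-time program that evaluates $f\in C^3(\mathbb R^n)$ to any requested number of bits. The derivatives of $f$ of orders $0$ to $3$ are promised to have norm at most $1$. A solution is a list of $k$ rational points of $U$, at mutual distances at least $\delta^3$, each satisfying*

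$$\|c(x)\|\le\delta^4,\qquad\min_\lambda\|\nabla f(x)+A(x)^T\lambda\|\le\delta^4.\tag{2.3}$$

First and second derivatives are available by finite differences. Membership of this promise problem in a class means that it reduces to a complete problem of that class. We use the following standard problems. Graphs and maps are given by circuits or polynomial-time programs, and numbers are written in binary.

- **ITER.** Given $S:\{1,\dots,N\}\to\{1,\dots,N\}$ with $S(i)\ge i$ and $S(1)>1$, call $i$ *active* if $S(i)>i$. Find an active $i$ such that $S(i)$ is inactive. This is PLS-complete [17].
- **LEAF.** Given an undirected graph on $\{1,\dots,N\}$ with degrees at most two, in which vertex $1$ has degree one, find another vertex of degree one. This is PPA-complete [18].
- **BROUWER.** Given $\eta>0$ and a map $b:[0,1]^2\to[0,1]^2$ with a stated Lipschitz constant, find $\xi$ with $\|b(\xi)-\xi\|\le\eta$. This is PPAD-complete [3].
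- **IMBALANCE.** Given a directed graph with polynomially bounded degrees and a vertex whose indegree and outdegree differ, find another such vertex. This is PPAD-complete [8].

We also use that PPAD $\subseteq$ PPA, and that PLS and PPAD are each closed under polynomial-time Turing reductions [2].

**2.2 Step computation.** The algorithm keeps a list $Z$ of nondegenerate critical points of $f|_M$, each available to any accuracy by Newton's method. Let

$$s(Z)\triangleq\sum_{z\in Z}(-1)^{\operatorname{ind}z},$$

where $\operatorname{ind}z$ is the Morse index. There are two kinds of steps.

A *descent step* is allowed if $Z$ contains no local minimizer or no local maximizer. We describe the first case; in the second, replace $f$ by $-f$. If $Z$ is empty, let $x^0$ be a fixed algebraic point of $M$. Otherwise take $z\in Z$ of least value, up to an error $\delta^{12}$. Take a unit tangent vector $u$ whose curvature is at most half the least eigenvalue of the Hessian of $f|_M$ at $z$, and let $x^0$ be the projection of $z+\delta^3u$ onto $M$. Set

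$$\varphi\triangleq h+\delta^{12}f.$$

Use a grid and evaluation errors of size $\delta^{50}$. The states are the grid points of $U$ at which the computed $\varphi$ does not exceed its value at the rounded $x^0$. The step returns any state $x$ at which a rounded gradient step, with a fixed small stepsize, fails to lower the computed $\varphi$. This is a PLS problem.

A *degree step* is allowed if $s(Z)\ne\chi$. Fix a coarse Kuhn triangulation of $U$ on which the piecewise linear interpolant $X_0$ of $A^Tc$ has error at most $\tau$. Refine it dyadically to mesh of order $\delta^{12}$. Let $\hat X$ be the piecewise linear map that equals $X_0$ at vertices on $\partial U$ and equals $X$, with error at most $\delta^{24}$, at the other vertices. Let $e=(\epsilon,\epsilon^2,\dots,\epsilon^n)$ with $\epsilon>0$ infinitesimal, as in the lexicographic rule. The step returns a vertex $x$ of a simplex that contains a solution of $\hat X=e$ at distance more than $4\delta^3$ from $Z$.

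**2.3 The algorithm.** The two steps are combined as follows.

**Algorithm 1.** Computation of $k$ KKT points.

**Step 0:** Set $Z=\emptyset$.

**Step 1:** Obtain $x$ from an allowed descent step or degree step.

**Step 2:** Estimate the least singular value $\sigma$ of $DX(x)$ well enough to certify $\sigma\le2\delta^2$ or $\sigma\ge\delta^2$.

**Step 3:** If $\sigma\le2\delta^2$ is certified, compute a rational $u$ with $1\le\|u\|\le2$ and $\|DX(x)u\|=O(\delta^2)$. Output $x+i\delta^3u$, $i=0,\dots,k-1$, and stop.

**Step 4:** Otherwise add to $Z$ the zero of $X$ to which Newton's method converges from $x$. If $|Z|=k$, output approximations of its points within $\delta^{12}$ and stop. If not, go to Step 1.

**Remarks.** i) Step 1 is executed at most $k$ times. ii) Step 3 makes a nondegeneracy assumption on $f$ unnecessary.

## 3 Complexity analysis

We first collect the standing hypotheses.

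**Assumptions A**

**A1.** The map $c$ is a fixed polynomial map with rational coefficients.

**A2.** The set $M=c^{-1}(0)$ is nonempty, compact and connected, and $A$ has rank $m$ on $M$.

**A3.** The dimension $d=n-m$ is at least $4$.

The first three lemmas justify Algorithm 1.

**Lemma 1.** *Let $x\in U$ and $\|X(x)\|=O(\delta^{12})$. If Step 3 is executed, its output solves $\mathrm{KKT}_k$. If Step 4 is executed, it produces a zero $z$ with $\|z-x\|=O(\delta^{10})$ and no other zero within distance $4\delta^3$. The Hessian eigenvalues of $f|_M$ at $z$ then have modulus $\Omega(\delta^2)$. Moreover, $\mathrm{KKT}_k$ always has a solution when $k\le\mu$.*

**Proof.** The second derivatives of $X$ are bounded. At the points of Step 3, Taylor's theorem therefore gives $\|X\|=O(\delta^5)$, and (2.3) follows from (2.2).

In Step 4, the Newton–Kantorovich theorem gives the zero $z$, which is unique within distance $\Omega(\delta^2)$. At any zero, $DX$ is block triangular with respect to the normal and tangent spaces. Its diagonal blocks are the positive definite restriction of $A^TA$ and $\tau$ times the Hessian of $f|_M$. This proves the eigenvalue bound. It also shows that, at every nondegenerate critical point,

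$$\operatorname{sign}\det DX(z)=(-1)^{\operatorname{ind}z}.\tag{3.1}$$

Finally, suppose that $f|_M$ has a degenerate critical point, or two critical points within distance $2\delta^3$. Then $\sigma=O(\delta^3)$ at that point, and the construction of Step 3 gives a solution. Otherwise $f|_M$ has at least $\mu$ critical points that are $2\delta^3$ apart, and we round them. □

**Lemma 2.** *A descent step returns $x$ with $\|X(x)\|=O(\delta^{12})$. If Step 4 follows, the zero it produces is not already in $Z$.*

**Proof.** Every state has $h=O(\delta^{12})$ and so stays away from $\partial U$. If $\|\nabla\varphi\|>\delta^{24}$, the gradient step lowers $\varphi$ by $\Omega(\delta^{48})$, which exceeds the rounding errors. Hence $\|\nabla\varphi(x)\|\le\delta^{24}$. The tangential and normal components of this inequality give $\|X(x)\|=O(\delta^{12})$.

Since $h(x^0)=0$, we also have $f(x)\le f(x^0)+O(\delta^{12})$. If $Z\neq\emptyset$, Lemma 1 and Taylor's theorem give $f(x^0)\le\min_Zf-\Omega(\delta^8)$. The new zero is within $O(\delta^{10})$ of $x$, so its value is below $\min_Zf$. □

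**Lemma 3.** *An allowed degree step is a PPAD problem. It returns $x$ with $\|X(x)\|=O(\delta^{12})$. If Step 4 follows, the zero it produces is not already in $Z$.*

**Proof.** On simplices touching $\partial U$, the maps $\hat X$ and $X$ are within $2\tau$ of $A^Tc$ and do not vanish. All three maps therefore have the same degree on $U$. Taking an objective whose restriction to $M$ is Morse and using (3.1), we see that this degree is $\chi$.

Consider a ray from $e$ in a fixed rational direction. Its preimage under $\hat X$ consists of oriented paths and cycles, with at most one segment in each simplex [4]. Form a directed graph whose vertices are the simplices and one exterior vertex, and whose arcs are the crossings of facets. A simplex is unbalanced exactly when it contains a solution of $\hat X=e$, and its imbalance is then $\operatorname{sign}\det D\hat X$. Thus the exterior vertex has imbalance $-\chi$. Since $\hat X=X_0$ on $\partial U$, this vertex has at most one arc for each coarse boundary facet, and its arcs can be listed.

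On the ball of radius $4\delta^3$ about $z\in Z$, all Jacobians of $\hat X$ are within $O(\delta^3)$ of $DX(z)$. Also $\|\hat X(z)\|=O(\delta^{24})$. By the contraction principle, the ball contains exactly one solution of $\hat X=e$. It has the sign (3.1) and lies within $O(\delta^{22})$ of $z$, so its simplex can be located.

Merge these $|Z|$ simplices with the exterior vertex. The result has imbalance $s(Z)-\chi\ne0$, and IMBALANCE returns a simplex of the required kind. The remaining assertions follow from the mesh size and Lemma 1. □

We turn to the lower bounds. A function that depends on an instance is called *tame* if it can be evaluated in polynomial time to any number of bits, and its derivatives of orders $0$ to $3$ have bounds of polynomial bit length on the bounded sets where it is used. The letter $B$ denotes computable positive numbers of polynomial bit length, not always the same.

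Certain points will be marked as *revealing*. In every case, a solution of the instance can be computed in polynomial time from an approximation of such a point within $1/B$, by testing a bounded number of candidates. We pad instances so that $N\ge5$.

Fix a tame nondecreasing $C^\infty$ function $\psi$, with $\psi=0$ on $(-\infty,0]$ and $\psi(s)+\psi(1-s)=1$. For $i\le j$ let

$$\Pi_{i,j}(z)\triangleq\psi(2(z-i)+1)\,\psi(2(j-z)+1).$$

This plateau equals $1$ on $[i,j]$ and vanishes outside $[i-\frac12,j+\frac12]$. Write $y=(y_+,y_-)$ and $Y=[-3,3]^2$.

**Definition 2.** *An eraser is a tame function $D:[0,T]\times\mathbb R\times Y\to[0,1]$, with $T\le B$, that has the following properties.*

- *It equals $\Pi_{1,N}(z)$ at $t=0$ and $0$ at $t=T$, and is flat in $t$ at both ends. It vanishes unless $\frac12\le z\le N+\frac12$.*
- *It satisfies $y_+\partial_{y_+}D\le0$ for $|y_+|\ge1$, and $y_-\partial_{y_-}D\ge0$ for $|y_-|\ge1$.*
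- *At every point that is not revealing,*

$$\partial_tD\ge-B\|\nabla_{z,y}D\|.\tag{3.2}$$

One may think of $D$ as the depth of a valley. Condition (3.2) allows the valley to deepen and its walls to slide, but forbids its floor to rise. Each move below takes one unit of time and is parametrized through $\psi$, so that consecutive moves join smoothly.

**Lemma 4.** *Every ITER instance has an eraser that does not depend on $y$.*

**Proof.** Let $D_i$ be the sum of $\Pi_{j,j}$ over active $j\ge i$. Then $D_N=0$. First slide the right wall of $\Pi_{1,N}$ to obtain $\Pi_{1,1}$, and interpolate linearly to $D_1$. The interpolation increases $D$, because $1$ is active.

For $i=1,\dots,N-1$, we pass from $D_i$ to $D_{i+1}$ in three units of time. If $i$ is inactive, nothing changes. Otherwise put $j=S(i)$ and make the moves

$$D_i\ \to\ \Pi_{i,j}+D_{j+1}\ \to\ \Pi_{j,j}+D_{j+1}\ \to\ D_{i+1}.$$

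The first is an increasing linear interpolation. The second slides the left wall, so $|\partial_tD|\le B|\partial_zD|$. The third is a linear interpolation, and it is increasing if $j$ is active. If $j$ is inactive, then $i$ is a solution, and we mark these times as revealing.

An evaluation requires $S$ only at the current $i$ and at the integers nearest to $z$. Hence $D$ is tame. □

The next lemma is the central construction. It cuts a long valley in two by exchanging its ends with those of a short one.

**Lemma 5.** *Every LEAF instance has an eraser.*

**Proof.** Put $\Lambda=N+3$ and use the coordinates $\zeta=z-3+\mathrm i\Lambda y_+\in\mathbb C$ and $\theta=\Lambda y_-$. Define

$$\Gamma(\zeta)=\Pi_{1,1}(\operatorname{Re}\zeta)\,\Pi_{0,0}(\operatorname{Im}\zeta),\qquad\omega_-(\theta)=\psi(\theta+1),\qquad\omega_+(\theta)=\psi(N+3-\theta).$$

The functions $\Gamma(\zeta)$ and $\Gamma(-\zeta)$ have disjoint supports inside $|\zeta|<2$. There are four stages.

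*Narrowing.* On $Y$, the initial function is $\Pi_{1,N}(z)\Pi_{-3\Lambda,3\Lambda}(\Lambda y_+)$. Slide its four walls, one at a time, to obtain $\Gamma(\zeta)$. Each move satisfies (3.2).

*Adding a short valley.* Increase $D$ linearly to $\Gamma(\zeta)+\omega_-\omega_+\Gamma(-\zeta)$.

*Twisting.* Let

$$D=\Gamma(e^{-\mathrm i\pi\alpha}\zeta)+\omega_-\omega_+\Gamma(-e^{-\mathrm i\pi\alpha}\zeta),$$

where the phase $\alpha(t,\theta)$ starts at zero. Give one unit of time to each pair $i<j$ of vertices, in lexicographic order. If the pair is an edge, use this unit to add

$$\psi(2(\theta-i))-\psi(2(\theta-j))$$

to $\alpha$. For each $\theta$ the motion is a rotation of the $\zeta$-plane, so (3.2) holds.

The phase vanishes outside $1\le\theta\le N+1$. Inside that interval $\omega_-\omega_+=1$, so $D$ depends only on $\alpha$ modulo $1$. For $\theta\in[j,j+1]$, this residue is determined by the current pair and the edges at $j$. Thus $D$ is tame.

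At the end of this stage $\alpha=\sum_jn_j\psi(2(\theta-j))$. Here $n_j$ is the number of neighbors of $j$ greater than $j$ minus the number smaller than $j$. In particular, $n_j$ has the parity of the degree of $j$.

*Retracting.* Put

$$\alpha_1(\theta)=n_1\psi(2(\theta-1)),\qquad\alpha_j(\theta)=1+n_j\psi(2(\theta-j))\quad(j>1).$$

Define $L(\theta,\zeta)=\Gamma(\zeta)$ for $\theta\le1$ and $L(\theta,\zeta)=\Gamma(-\zeta)$ for $\theta\ge N+1$. For $\theta\in[j,j+1]$, let

$$L(\theta,\zeta)=(1-\psi_j)\,\Gamma(e^{-\mathrm i\pi\alpha_j}\zeta)+\psi_j\,\Gamma(-\zeta),\qquad\psi_j=\psi(2(\theta-j)-1).$$

These pieces join to a tame function. Mark $\theta\in[j,j+1]$ as revealing if $j$ is a solution. For every other $j$, the value $\alpha_j(j+\frac12)$ is an odd integer, and therefore $L=\Gamma(e^{-\mathrm i\pi\alpha_j}\zeta)$ on all of $[j,j+1]$.

Since $\alpha_j-\alpha$ is an integer on $[j,j+1]$, the function left by the twisting stage is

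$$D=\omega_+(\theta+s)L(\theta,\zeta)+\omega_-(\theta-s)L(\theta,-\zeta)\tag{3.3}$$

with $s=0$. Now increase $s$ to $5\Lambda$, at which time $D=0$ on $Y$.

At a point that is not revealing, at most one of $L(\theta,\pm\zeta)$ is nonzero. Both are annihilated by the vector field $W=\partial_\theta+\pi\alpha_j'\partial_{\arg\zeta}$, where the second term is omitted outside $[1,N+1]$. Hence $|\partial_tD|=|\dot s|\,|WD|$, which proves (3.2).

It remains to check the sign conditions. They are immediate during narrowing. Afterwards $D=0$ for $|y_+|\ge1$. For $|y_-|\ge1$, the function is independent of $\theta$ until the last stage. In that stage it equals $\omega_+(\theta+s)\Gamma(\zeta)$ for $\theta\le-\Lambda$ and $\omega_-(\theta-s)\Gamma(\zeta)$ for $\theta\ge\Lambda$. Both have the required monotonicity. □

Repeating an eraser gives a bounded function that appears to decrease forever.

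**Lemma 6.** *Given an eraser and a rational $\vartheta\in(0,1)$, there is a tame $G(t,z,y)$ on $\mathbb R^2\times Y$ with $|G|+\|\nabla_yG\|\le\vartheta$ and*

$$y_+\partial_{y_+}G\ge0\ \ (|y_+|\ge1),\qquad y_-\partial_{y_-}G\le0\ \ (|y_-|\ge1).\tag{3.4}$$

*At every point that is not revealing,*

$$\partial_tG\le-1+\vartheta|\partial_zG|+B\|\nabla_yG\|.\tag{3.5}$$

*If the eraser is independent of $y$, so is $G$.*

**Proof.** With $\ell=N-\frac12$ we have $\sum_{j\in\mathbb Z}\Pi_{1,N}(z-j\ell)=1$. Define

$$q(t,z,y)=\begin{cases}\sum_{j\text{ even}}D(T-t,\,z-j\ell,\,y_-,\,y_+),&0\le t\le T,\\[2pt]1-\sum_{j\text{ odd}}D(t-T,\,z-j\ell,\,y_+,\,y_-),&T\le t\le2T,\end{cases}$$

and extend it by $q(t+2T,z,y)=q(t,z,y)+1$. The pieces join smoothly, and the terms of each sum have disjoint supports.

Because $y_+$ and $y_-$ are exchanged in the first line, $q$ satisfies (3.4). It also satisfies $\partial_tq\le B\|\nabla_{z,y}q\|$, except at copies of revealing points, which we mark as revealing.

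The function $\tilde q=q-t/(2T)$ is periodic in $t$ and $z$, and $|\tilde q|\le1$. Set $G(t,z,y)=\gamma\tilde q(2Tt/\gamma,Kz,y)$, with $\gamma$ small enough for the bound on $G$ and $\nabla_yG$. Away from revealing points,

$$\partial_tG\le-1+\frac{2TB}{\gamma K}|\partial_zG|+\frac{2TB}{\gamma}\|\nabla_yG\|.$$

The choice $K=2TB/(\gamma\vartheta)$ gives (3.5). □

We next let the direction of apparent decrease follow a given vector field.

**Lemma 7.** *Let $J\subset\mathbb R^p$, $p\ge2$, be a fixed box, and let $v$ be a tame vector field with $\|v\|\le1$. Given an eraser and a small rational $\vartheta>0$, there is a tame $g$ on $J\times Y$ that satisfies (3.4) and $|g|+\|\nabla_yg\|=O(\vartheta)$. Whenever $\|v(x)\|=1$ and $(x,y)$ is not revealing, some vector $w=v(x)+O(\vartheta)$ satisfies*

$$\langle\nabla_xg,w\rangle\le-\tfrac14+B\|\nabla_yg\|.\tag{3.6}$$

*If the eraser is independent of $y$, so is $g$.*

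**Proof.** Let $\Sigma$ be the union of the spheres of radius $p$ centered at the points of $\mathbb Z^p$. For a positive integer $K$, put

$$\beta(\xi)=\prod_{j\in\mathbb Z^p}\psi\big(K(\|\xi-j\|^2-p^2)^2-1\big).$$

Only boundedly many factors differ from $1$. The function $\beta$ is periodic, vanishes near $\Sigma$, and increases to $1$ off $\Sigma$ as $K\to\infty$.

A segment meets $\Sigma$ in finitely many points. By Dini's theorem we can therefore fix $K$ so that $\int_0^1\beta(\xi+sv)\,ds\ge\frac12$ for all $\xi$ and all unit vectors $v$. For $\Phi_0(\xi,v)=-\int_0^1(1-s)\beta(\xi+sv)\,ds$, integration by parts gives

$$\langle\nabla_\xi\Phi_0,v\rangle=\beta(\xi)-\int_0^1\beta(\xi+sv)\,ds.$$

Approximate $\Phi_0$ in $C^1$ by a fixed rational polynomial $\Phi$ in $v$, $\cos2\pi\xi_i$ and $\sin2\pi\xi_i$, so that

$$\langle\nabla_\xi\Phi(\xi,v),v\rangle\le\beta(\xi)-\tfrac38\qquad(\|v\|=1).\tag{3.7}$$

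Choose a rational $r>0$ with $r(1+\|Dv\|)\le\vartheta$ near $J$. For $j\in\mathbb Z^p$, compute by a fixed rule rational vectors $v_j,u_j$ such that

$$\|v_j-v(rj)\|\le\vartheta,\qquad u_j\perp v_j,\qquad1\le\|u_j\|\le2.$$

Take $G$ from Lemma 6 with parameter $\vartheta r$, and define

$$g(x,y)=r\,\Phi(x/r,v(x))+\beta(x/r)\,G(\langle v_j,x\rangle,\langle u_j,x\rangle,y).\tag{3.8}$$

Here $j$ is the lexicographically first lattice point with $\|x/r-j\|<p$. This index changes only on $r\Sigma$, near which $\beta(x/r)$ vanishes. Hence $g$ is tame, and its size and sign properties follow from Lemma 6. Mark $(x,y)$ as revealing when the argument of $G$ is revealing.

At a point as in the statement, $v_j=v(x)+O(\vartheta)$. Take $w=v_j-2\vartheta\operatorname{sign}(\partial_zG)u_j$. By (3.5), the derivative along $w$ of the last factor in (3.8) is

$$\|v_j\|^2\partial_tG-2\vartheta\|u_j\|^2|\partial_zG|\le-1+O(\vartheta)+B\|\nabla_yG\|.$$

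Differentiating $\beta(x/r)$ contributes $O(\vartheta)$, because $|G|\le\vartheta r$. By (3.7), the first term of (3.8) contributes at most $\beta-\frac38+O(\vartheta)$. The terms $\beta$ and $-\beta$ cancel, and $\nabla_yg=\beta\nabla_yG$. This proves (3.6) for small $\vartheta$. □

The following lemma hides the critical points that lie in one box.

**Lemma 8.** *Fix $\rho_0>0$, a box $J\subset\mathbb R^p$ with $p\ge2$, and a rational polynomial $a$ whose critical points in $J$ are interior and nondegenerate. Let $\nu=|\deg(\nabla a,J,0)|$. Consider either*

- *(I) $F=a(x)$ on $E=J$, together with an ITER instance, or*
- *(II) $F=a(x)+y_+^2-y_-^2$ on $E=J\times[-\rho_0,\rho_0]^2$, together with a LEAF instance.*

*There is a tame $f$ that equals $F$ outside $E$ and on $\nu$ fixed neighborhoods, each containing exactly one critical point of $F$. Every other point of $E$ is revealing or satisfies $\|\nabla f\|\ge1/B$.*

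*If a BROUWER instance is also given, and a revealing point may solve either instance, then $\nu$ can be replaced by $0$.*

**Proof.** We first construct a region $\Omega$ and a vector field $V$. Choose $\nu$ critical points of $a$ whose Hessian determinants have the sign of the degree. Remove small open balls about them from $J$ to obtain $\Omega$. This region is connected, and $-\nabla a$ has total degree zero on its boundary. By Hopf's extension theorem [11], the boundary field extends to $\Omega$ without zeros. Polynomial approximation gives a fixed rational polynomial field $V$ and a rational $\eta'>0$, with $\|V\|\ge\eta'$ on $\Omega$ and $\langle\nabla a,V\rangle<0$ on $\partial\Omega$.

If a BROUWER instance $(b,\eta)$ is given, take $\Omega=J$ instead. Regard the square as a subset of $\mathbb R^p$, and compose $b$ with the projection onto it. Interpolation on a fine grid, with a partition of unity built from $\psi$, gives a tame map $\tilde b$ within $\eta/4$ of this composition. Put

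$$V=r_0\tilde b(\nabla a/r_0)-\nabla a,\qquad\eta'=r_0\eta/4,$$

where $r_0$ is a small rational constant. If $\|V(x)\|<\eta'$, the projection of $\nabla a(x)/r_0$ solves BROUWER with tolerance $\eta/2$. We mark such $x$ as revealing.

In both cases define

$$v=V\big(\|V\|^2+\eta'^2\psi(1-\|V\|^2/\eta'^2)\big)^{-1/2}.$$

This field is tame, has norm at most $1$, and has norm $1$ where $\|V\|\ge\eta'$. On a fixed collar of $\partial\Omega$, it satisfies $\langle\nabla a,v\rangle\le-c_1$ for a constant $c_1>0$.

Choose fixed tame cutoffs $\alpha,\alpha_0$ with values in $[0,1]$ and supports in the interior of $\Omega$. We require $\alpha=1$ off the collar and $\alpha_0=1$ on the support of $\alpha$. For a large constant $C$,

$$\langle\nabla a,v\rangle-C\alpha/4\le-c_1\quad\text{on }\Omega.\tag{3.9}$$

Consider case (II), and take $g$ from Lemmas 5 and 7. Let

$$Q=y_+^2-y_-^2,\qquad Q_0=y_+^2\psi(|y_+|-1)-y_-^2\psi(|y_-|-1),$$

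so that $|Q_0-Q|\le4$. Let $\gamma_0(y)$ be a fixed compactly supported cutoff that equals $1$ on $Y$ and has $\|\nabla\gamma_0\|\le\frac14$. Let $\gamma(y)$ be a fixed cutoff that equals $1$ on $[-2,2]^2$ and is supported inside $Y$.

Rescale $y$ so that $F=a+\rho^2Q$. We take the rational constant $\rho$ so small that the rescaled $E$ contains $J\times\operatorname{supp}\gamma_0$. Define

$$f=a+\rho^2\big(Q+\alpha_0\gamma_0(Q_0-Q)\big)+C\alpha\gamma g.$$

This function equals $F$ where required.

If $|y_+|\ge2$ or $|y_-|\ge2$, the corresponding partial derivative of $f$ has modulus at least $3\rho^2-O(\vartheta)$.

Now let $x\in\Omega$ and $y\in[-2,2]^2$. If $\alpha(x)>0$, then $\nabla_yf=\rho^2\nabla Q_0+C\alpha\nabla_yg$. By (3.4), no component of the first term has the opposite sign to the same component of the second. Thus $C\alpha\|\nabla_yg\|\le\|\nabla_yf\|$, which is also true if $\alpha(x)=0$. At a point that is not revealing, (3.6) and (3.9) yield

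$$\langle\nabla_xf,w\rangle\le-c_1+O(\rho^2)+O(\vartheta)+B\|\nabla_yf\|.$$

Choosing first $\rho$ and then $\vartheta$ small gives $\|\nabla f\|\ge1/B$.

In case (I), take $g$ from Lemmas 4 and 7 and set $f=a+C\alpha g$. The same estimate holds without the terms involving $y$ or $\rho$. □

To use case (II) on $M$, we need one chart that contains all the saddle points.

**Lemma 9.** *There is a Morse function $F$ on $M$ with exactly one local minimizer and one local maximizer. All its critical points lie inside a single coordinate box. Its saddle points, if there are any, lie inside another coordinate box $J\times[-\rho_0,\rho_0]^2$, with $J\subset\mathbb R^{d-2}$, which avoids the two extrema and in which $F=a(x)+y_+^2-y_-^2$.*

**Proof.** Such an $F$ exists on every closed connected manifold, by cancellation of superfluous critical points of index $0$ and $d$ [16]. A thin tubular neighborhood of an embedded arc through all critical points gives the first box.

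At each saddle choose Morse coordinates in which $F$ is a function of $x\in\mathbb R^{d-2}$ plus $y_+^2-y_-^2$. Use a metric that is Euclidean in these coordinates. Take a short segment of the $x_1$-axis through each saddle, with the vectors $E_\pm=\partial_{y_\pm}$ along it. Join the segments into an embedded arc $\gamma$ that meets no other critical point. We may assume that $F\circ\gamma$ has finitely many critical points.

Extend $E_\pm$ along $\gamma$ so that $dF(E_\pm)=0$ and $\gamma',E_+,E_-$ are independent. This is possible by general position. Indeed, on the connecting pieces $\ker dF$ has rank $d-1$. The forbidden pairs have codimension $d-2\ge2$ in each fiber, except in the finitely many fibers with $dF(\gamma')=0$, where the codimension is $d-3\ge1$.

Complete these vectors to a frame by $E_2,\dots,E_{d-2}$. Write $E(y)=y_+E_++y_-E_-$, and parametrize a neighborhood of the arc by

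$$(x,y)\mapsto\exp_{\gamma(x_1)}\Big(\sum_{i\ge2}x_iE_i+E(y)+\frac{y_+^2-y_-^2-\frac12\operatorname{Hess}F(E(y),E(y))}{\|\operatorname{grad}F\|^2}\operatorname{grad}F\Big).$$

The numerator vanishes identically near the saddles, so the map is smooth. It is an embedding near the $x_1$-axis. Along that axis, $\nabla_yF=0$ and $\nabla_y^2F=\operatorname{diag}(2,-2)$. The Morse lemma with parameter $x$ now gives the stated form on a thin box. □

We can now state the main theorem.

**Theorem 1.** *Suppose that Assumptions A hold, let $\kappa$ be given by (1.2), and fix $k$ with $2\le k\le\mu$. Then every instance of $\mathrm{KKT}_k$ has a solution, and the following statements hold.*

*(a) The problem is in PLS if $k=2$, and is PPAD-hard if $k>2$.*

*(b) It is in PPAD if $k\le|\chi|$, and is PLS-hard if $k>|\chi|$.*

*(c) It can be solved in polynomial time with oracles for PLS and PPAD if $k\le\kappa$, and is PPA-hard if $k>\kappa$.*

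*(d) It is always hard for PLS $\cap$ PPAD.*

**Proof.** Existence is part of Lemma 1. By Lemmas 1–3, Algorithm 1 succeeds provided that a step is allowed whenever $|Z|<k$.

If $|Z|<2$, a descent step is allowed. If $|Z|<|\chi|$, a degree step is allowed. If $|Z|<\kappa$ and no descent step is allowed, then $Z$ contains a minimizer and a maximizer, so

$$|s(Z)-1-(-1)^d|\le|Z|-2<|\chi-1-(-1)^d|.$$

A degree step is then allowed. Closure under Turing reductions gives all the upper bounds.

For the lower bounds, take $F$ from Lemma 9. We first explain how Lemma 8 is applied in a smooth chart $\phi$, which need not be computable. Enlarge its box $E$ slightly, without including new critical points. Fix a tame cutoff $\omega$ on $\mathbb R^n$ that, on $M$, equals $1$ near $\phi^{-1}(E)$ and is supported in the preimage of the enlarged box.

Approximate $F$, $\phi$ and the coordinate function $a$ in $C^2$ by rational polynomials $\tilde F$, $\tilde\phi$ and $\tilde a$. Let $f_0$ be the function given by Lemma 8 for $\tilde a$, and put

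$$f=\tilde F+\omega\,(f_0\circ\tilde\phi-\tilde F).$$

If these fixed approximations are close enough, then $\tilde\phi$ is again a chart, the degree is unchanged, and $\omega=1$ near $\tilde\phi^{-1}(E)$. Lemma 8 describes $f$ on that set. Elsewhere on $M$, the function $f$ is independent of the instance and $C^2$-close to $F$. Its critical points there are nondegenerate and correspond to those of $F$ outside the box. Disjoint boxes can be treated simultaneously.

Thus there is a fixed finite set $Z_0$ of surviving nondegenerate critical points such that every $x'\in M$ is revealing or satisfies

$$\min\{1,\operatorname{dist}(x',Z_0)\}\le B\|P(x')\nabla f(x')\|.\tag{3.10}$$

Multiply $f$ by a cutoff equal to $1$ on $U$, and scale it to meet Definition 1. This changes only $B$.

A point satisfying (2.3) is within $O(\delta^4)$ of a point $x'\in M$ with $\|P(x')\nabla f(x')\|=O(\delta^4)$. Choose $\delta$ small, of polynomial bit length. By (3.10), the given point then approximates a revealing point well enough to yield a solution, or lies within $\delta^3/3$ of $Z_0$. If $k>|Z_0|$, the separation requirement forces one of the $k$ points to be of the first kind.

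It remains to choose the boxes and count $Z_0$.

(a) Reduce a PPAD instance both to LEAF and to BROUWER. Apply case (II), with BROUWER, to the saddle box. Only the two extrema survive.

(b) Apply case (I) to the box containing all critical points. Its degree is $\chi$, so $|Z_0|=|\chi|$.

(c) Apply case (II), without BROUWER, to the saddle box. The signs $(-1)^{\operatorname{ind}}$ of the saddles sum to $\chi-1-(-1)^d$, and $\deg(\nabla a,J,0)$ is the negative of this sum. Counting the two extrema, we obtain $|Z_0|=\kappa$.

(d) An instance of a problem in PLS $\cap$ PPAD reduces to ITER, LEAF and BROUWER. Hide the saddles, if any, as in (a). Apply case (I), with BROUWER, to a small box about the minimizer. Then $|Z_0|=1$. □

## 4 Consequences and examples

Under Assumptions A, Theorem 1 gives the classification in Table 1. It is exact for all $k\le\kappa$.

| Range within $2\le k\le\mu$ | Complexity of $\mathrm{KKT}_k$ |
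|---|---|
| $k=2\le\lvert\chi\rvert$ | complete for PLS $\cap$ PPAD |
| $k=2>\lvert\chi\rvert$ | PLS-complete |
| $2<k\le\lvert\chi\rvert$ | PPAD-complete |
| $\max(2,\lvert\chi\rvert)<k\le\kappa$ | Turing equivalent to solving both ITER and BROUWER |
| $k>\kappa$ | PLS-hard and PPA-hard |

Table 1 – Classification.

A product of $r\ge2$ two-dimensional spheres has $\chi=\mu=2^r$. Finding $k$ KKT points on it is therefore PPAD-complete for every $3\le k\le2^r$, although objective values are available.

The torus defined by $x_{2i-1}^2+x_{2i}^2=1$, $i=1,\dots,d$, with $d\ge4$, has $\chi=0$ and $\mu=2^d$. Descent and path following together reach two of the guaranteed points when $d$ is odd and four when $d$ is even. Asking for one more is PPA-hard.

The same values of $\kappa$ hold for the Stiefel manifold of $q\times r$ matrices with orthonormal columns, where $3\le r<q$. There $\chi=0$, while the Betti numbers modulo two give $\mu\ge2^r$.

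All our reductions use the given instance only through evaluations. In the black-box model, PPAD does not reduce to PLS [17], and PLS does not reduce to PPAD [1]. The thresholds in parts (a) and (b) of Theorem 1 are therefore unconditional for black-box reductions whose cost is polynomial in $\log(1/\delta)$.

## 5 Conclusions

We have studied the computation of several KKT points under fixed regular polynomial equality constraints, with a compact connected feasible set of dimension at least four. For $2\le k\le\mu$, the reach of descent, of path following, and of their combination depends only on the Euler characteristic and the parity of the dimension, unless the corresponding search classes collapse.

In particular, when $\mu\ge3$ and PPAD $\not\subseteq$ PLS, no acceptance mechanism can guarantee three KKT points through polynomial-size states and a polynomial-time potential that every nonfinal state can improve in polynomial time. This holds whether or not the mechanism uses a penalty function.

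The exact complexity for $k>\kappa$ is not determined here, and neither is the classification in dimensions two and three.

## REFERENCES

[1] J. Buresh-Oppenheim and T. Morioka, *Relativized NP search problems and propositional proof systems.* Proc. 19th IEEE Conference on Computational Complexity (2004), 54–67.

[2] S.R. Buss and A.S. Johnson, *Propositional proofs and reductions between NP search problems.* Ann. Pure Appl. Logic, **163** (2012), 1163–1182.

[3] X. Chen and X. Deng, *On the complexity of 2D discrete fixed point problem.* Theoret. Comput. Sci., **410** (2009), 4448–4456.

[4] B.C. Eaves and H. Scarf, *The solution of systems of piecewise linear equations.* Math. Oper. Res., **1** (1976), 1–27.

[5] P.E. Farrell, Á. Birkisson and S.W. Funke, *Deflation techniques for finding distinct solutions of nonlinear partial differential equations.* SIAM J. Sci. Comput., **37** (2015), A2026–A2045.

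[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS.* J. ACM, **70** (2023), Article 7.

[7] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function.* Math. Program., **91** (2002), 239–269.

[8] P.W. Goldberg and A. Hollender, *The Hairy Ball problem is PPAD-complete.* J. Comput. System Sci., **122** (2021), 34–62.

[9] N.I.M. Gould and Ph.L. Toint, *Nonlinear programming without a penalty function or a filter.* Math. Program., **122** (2010), 155–196.

[10] M. Gromov, *Partial Differential Relations.* Springer (1986).

[11] V. Guillemin and A. Pollack, *Differential Topology.* Prentice-Hall (1974).

[12] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization.* Proc. COLT (2023); arXiv:2310.09157.

[13] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, *How easy is local search?* J. Comput. System Sci., **37** (1988), 79–100.

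[14] A. Kontogiannis, I. Panageas and V. Pollatos, *The computational complexity of avoiding strict saddle points in constrained optimization.* arXiv:2604.02285 (2026).

[15] J. Milnor, *Morse Theory.* Princeton University Press (1963).

[16] J. Milnor, *Lectures on the h-Cobordism Theorem.* Princeton University Press (1965).

[17] T. Morioka, *Classification of search problems and their definability in bounded arithmetic.* Master's thesis, University of Toronto (2001).

[18] C.H. Papadimitriou, *On the complexity of the parity argument and other inefficient proofs of existence.* J. Comput. System Sci., **48** (1994), 498–532.

[19] L.T. Watson, *Theory of globally convergent probability-one homotopies for nonlinear programming.* SIAM J. Optim., **11** (2001), 761–780.

[20] F.W. Wilson, *On the minimal sets of non-singular vector fields.* Ann. of Math., **84** (1966), 529–536.

[21] *The true complexity of gradient descent.* Preprint, arXiv:2612.45146.

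[22] X. Zhu and D. Pu, *A new double trust regions SQP method without a penalty function or a filter.* Comput. Appl. Math., **31** (2012), 407–432.
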